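# Speed Alone Does Not Make Capacitated Machines Scalable: Lower and Upper Bounds by Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacitated machine can simultaneously run any set of jobs whose heights sum to at most 1. We study preemptive, clairvoyant online scheduling of such a machine to minimize total weighted flow-time. Fox and Korupolu showed that a constant competitive ratio is possible with speed 1.75, or with speed and capacity both $1+\epsilon$. This leaves open whether speed $1+\epsilon$ alone suffices. We show that it does not. Using Lagrangian prices for both the counter-example and the algorithms, we obtain the following results.

1. No online algorithm with speed below $9/8$ is constant competitive, even with randomization and unit weights.
2. For every fixed speed $1<\sigma<9/8$, the optimal competitive ratio is $\Theta(B)$ when heights are multiples of $1/B$. It is $\Theta(1/\delta)$, as $\delta\to0$, when heights are arbitrary and the algorithm has capacity $1+\delta$.
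3. Speed $1.32$ suffices for a constant ratio on one machine without extra capacity. Speed $3/2+\epsilon$ suffices on unrelated capacitated machines without migration.
4. When all heights are at most $1/m$, for an integer $m\ge2$, the speed threshold for a constant ratio is $1+\Theta(1/m)$.

The algorithms are deterministic and use time sharing. We make no claim about their running time.

## 1 Introduction

Jobs arrive over time at a machine of capacity 1. Job $j$ has a release date $r_j$, a processing time $p_j$, a weight $w_j$ and a *height* $h_j\in(0,1]$, all revealed at time $r_j$. The machine may run any set of jobs of total height at most 1, and preemption is allowed. The goal is to minimize the total weighted flow-time $\sum_j w_j(C_j-r_j)$, where $C_j$ is the completion time of $j$. A height models, for instance, the memory that a virtual machine occupies on a server. If the heights are multiples of $1/B$, this is the classical problem of scheduling rigid parallel jobs on *$B$ processors*.

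No deterministic algorithm is constant competitive even when all heights equal 1 [3], so we work with resource augmentation [14]. An algorithm is *$\sigma$-speed $c$-competitive* if its cost at speed $\sigma$ is at most $c\cdot\mathrm{OPT}$, where OPT is the offline optimum at unit speed and unit capacity. The *speed threshold* of a problem is the infimum of the speeds that permit a constant $c$. The problem has a *scalable* algorithm if speed $1+\epsilon$ permits a constant ratio for every $\epsilon>0$.

Weighted flow-time has scalable algorithms on a single machine [4] and on unrelated machines [5,1]. For capacitated machines, Fox and Korupolu [9] gave a $1.75$-speed $O(1)$-competitive algorithm. They also gave an $O(1/\epsilon^3)$-competitive algorithm that uses speed $1+\epsilon$ together with capacity $1+\epsilon$. To our knowledge, the speed threshold was only known to lie in $[1,1.75]$.

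Nguyen [16] proposed Lagrangian duality as a general method for resource augmentation. That paper closes by suggesting the capacitated model as a target, and by suggesting that the underlying min-max game could produce counter-examples as well as algorithms. We follow both suggestions.

### 1.1 Approach and Contributions

We give each job a price per unit of processing. The price of the machine at a given time must cover the total price of every set of jobs that fits on it. This yields the following form of weak duality.

**Lemma 1 (Weak duality).** *Let $\Lambda>0$. Suppose that real numbers $\lambda_j$ and non-negative functions $y_j(t)$ and $\Gamma(t)$ satisfy*

- *$\lambda_j\le y_j(t)+\Lambda\frac{w_j}{p_j}(t-r_j)$ for all $j$ and all $t\ge r_j$;*
- *$\sum_{j\in S}y_j(t)\le\Gamma(t)$ for every set $S$ of jobs released by time $t$ with total height at most 1.*

*Then $\sum_j\lambda_jp_j-\int_0^\infty\Gamma(t)\,dt\le\Lambda\cdot\mathrm{OPT}$.*

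*Proof.* Take any schedule of unit speed and unit capacity. Multiply the first inequality by the rate of $j$ at time $t$, integrate over $t$ and sum over $j$. The left-hand side becomes $\sum_j\lambda_jp_j$. The terms $y_j$ contribute at most $\int\Gamma$. The remaining terms contribute at most $\Lambda$ times the cost of the schedule. □

For the lower bound we use random prices. The scheduler can run some jobs now at a moderate price, or wait until their price either drops to zero or rises. Both options have the same expected cost, so only an offline scheduler gains from the choice. A single wrong guess is harmless, because the leftover work can use the next opportunity. We therefore shrink the gaps slightly from round to round, so that leftover work never fits a later opportunity. The errors then accumulate.

For the upper bounds we round heights into finitely many classes and price each class by its backlog. Rounding loses a factor of $3/2$ in speed, and the loss comes from sets that almost fill the machine. To do better, the algorithm also runs such sets, and returns part of the gain to their jobs as a rebate. Now consider a nearly full set run by the adversary. Either the algorithm can still run essentially all of it, or a substantial part of it has been finished and has had its dual variables lowered by the rebate.

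The results are organized as follows.

1. In Section 3, we show that every randomized algorithm with a fixed speed $\sigma<9/8$ has ratio $\Omega(B)$ on $B$ processors, even for unit weights. The construction also rules out scalability under any fixed positive upper bound on the heights.
2. In Section 4, we give a $(\sigma_0+\epsilon)$-speed $O(\epsilon^{-4}\log\frac1\epsilon)$-competitive algorithm, where $\sigma_0\approx1.319$. Hence the speed threshold lies in $[1.125,\,1.32]$. With other parameters, the same algorithm matches the lower bound on the ratio up to a constant factor, for every fixed speed in $(1,9/8)$.
3. In Section 5, we treat unrelated capacitated machines without migration, where speed $3/2+\epsilon$ suffices.

### 1.2 Related Work

The closest work is [9]. Besides the results above, it contains a unit-speed algorithm with capacity $2+\epsilon$ and extensions to unrelated machines. For a fixed speed above 1 and capacity $1+\delta$, its stated guarantee gives ratio $O(1/\delta^3)$. We reduce this to the optimal $O(1/\delta)$, although our bound is weaker than that of [9] when the two augmentations are equal. Vaze [18] proved an $\Omega(B)$ lower bound for rigid jobs at unit speed. Our lower bound holds in spite of a constant amount of extra speed.

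Capacitated scheduling is a special case of polytope scheduling [11]. Scalable algorithms are known when feasibility depends only on the total rates of boundedly many job types [10], under a substitutes condition [6], and on support-submodular polytopes [13]. For general polytopes with $D$ constraints, speed $\Omega(\sqrt{\log D})$ is necessary [13]. Our lower bound shows that scalability already fails for one knapsack constraint on indivisible heights. On an ordinary machine, it is known to fail for certain non-linear costs [12].

Several ingredients of our proofs come from earlier work.

- Prices given by the marginal increase of a residual cost come from [1]; see also [5,16].
- Choosing a configuration according to backlogs is the MaxWeight principle [17].
- Sharing the machine among an $\epsilon$-fraction of the pending weight follows LAPS [7].
- Capping the payment of a job in terms of its weight follows [13].
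- The exponential form of our rebate is borrowed from online matching and allocation [15].
- At each fixed time, the prices in our lower bound form a dual feasible function for bin packing [8].

## 2 Preliminaries

For a set $S$ of jobs we write $h(S)=\sum_{j\in S}h_j$, and similarly for other quantities. We write $x^+=\max\{x,0\}$.

A schedule with speed $\sigma$ and capacity $\kappa$ chooses a rate vector $x(t)$ at each time $t$. This vector is a convex combination of indicator vectors of sets $S$ of pending jobs with $h(S)\le\kappa$. Job $j$ receives $\sigma x_j(t)$ units of processing per unit of time. Convex combinations represent time sharing, as in EQUI and LAPS. The offline schedule in Section 3 uses no time sharing, so the lower bound holds under either convention.

Unless stated otherwise, $\kappa=1$. Since $x_j(t)\le1$, we have $\sum_jw_jp_j\le\mathrm{OPT}$. Randomized algorithms face an oblivious adversary.

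## 3 No Scalable Algorithm

**The Problem.** In this section, all weights equal 1 and there are $B$ processors. Fix an even integer $k\ge2$ and set
$$\varphi=\frac1{2k},\qquad \sigma_k=1+\frac23\varphi(1-\varphi)=1+\frac{2k-1}{6k^2}.$$
The main case is $k=2$, where $\sigma_2=9/8$. Larger values of $k$ give instances with small heights. Fix a speed $\sigma<\sigma_k$ and let $\theta=\frac32(\sigma_k-\sigma)$.

### 3.1 The Instance

**Heights.** Let $N=\lfloor B/(k^3(2k+1))\rfloor-1$, and assume $N\ge1$. The interval $\big[\frac{2k-1}{2k^2},\frac2{2k+1}\big)$ has length $\frac1{2k^2(2k+1)}$. It therefore contains numbers $b_0>b_1>\dots>b_N$ of the form $1-\frac{ki}{2B}$ with $i$ an integer. Define $c_n$ and $u_n$ by
$$kb_n+c_n=1,\qquad b_n+\tfrac k2u_n=1.$$
All these numbers are multiples of $1/B$. The choice of the interval gives
$$\frac1{2k+1}<c_n\le\frac1{2k},\qquad \frac1{k+1}<b_n<2c_n,\qquad b_n<u_n<\frac2{k+1}<2b_n. \tag{1}$$

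**Releases.** Let $M=\lceil48kN/\theta\rceil$. A *reserve* is a group of $k$ jobs of height $b_0$ and processing time $1-\varphi$. One reserve is released at time 0. Rounds $n=1,\dots,N$ follow one another, starting at time 0.

- The *first stage* of round $n$ has length 1. At its start, $k$ *slow* jobs of height $b_n$ and processing time 1 are released. The stage is divided into periods of length $1/M$. Each period begins with the release of $2k$ *narrow* jobs of height $c_n$ and processing time $\varphi/M$.
- With probability $1-\varphi$ the round is *short* and ends here. Otherwise it is *long*. These choices are independent across rounds.
- A long round has a *second stage* of length $k$. At its start, a new reserve is released. Each period of length $1/M$ begins with the release of $k/2$ *wide* jobs of height $u_n$ and processing time $1/M$.

**Lemma 2.** *For every outcome, $\mathrm{OPT}\le8k^2N$.*

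*Proof.* We keep exactly one untouched reserve, and nothing else, between rounds.

In a short round, run the $k$ slow jobs throughout. Run the narrow jobs one at a time in the remaining room $c_n$. The narrow jobs of a period take total time $1/M$.

In each period of the first stage of a long round, run the $2k$ narrow jobs together for time $\varphi/M$. Run the reserve for the rest of the period. The reserve is then finished at the end of the stage. In the second stage, run the wide jobs as they arrive, and run the slow jobs one at a time in the remaining room $b_n$.

After round $N$, run the last reserve. At most $4k$ jobs are ever pending, and the schedule ends by time $(k+1)N+1\le2kN$. □

### 3.2 Analysis

**Dual Variables.** We assign the following prices per unit of processing.

| Job | During the stage of its release | Afterwards |
|---|---|---|
| reserve | $1/k$ | $1/k$ |
| slow | $(1-\varphi)/k$ | $1/k$ if its round is short, $0$ if long |
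| narrow | $\varphi$ | $0$ |
| wide | $2/k$ | $0$ |

**Lemma 3.** *At any time, every set of released jobs with total height at most 1 has total price at most 1.*

*Proof.* Consider round $n$ and discard all jobs of price zero. Call a job *old* if it is a reserve job or a slow job of an earlier round. Old jobs have price $1/k$ and height strictly greater than $b_n$.

In the first stage, suppose that the set contains $i$ slow or reserve jobs. By (1), $i\le k$. If $i<k$, the remaining room is at most
$$c_n+(k-i)b_n<(2(k-i)+1)c_n.$$
So the set has at most $2(k-i)$ narrow jobs, and its price is at most $i/k+2(k-i)\varphi=1$.

If $i=k$ and there is no narrow job, the price is at most 1. If $i=k$ and there is a narrow job, then there is exactly one, and none of the $k$ other jobs is old. The price is then $(1-\varphi)+\varphi=1$.

In the second stage, only wide jobs and old jobs have positive price. Since $u_n>b_n$, the number of wide jobs is $k/2-i$ for some $i\ge0$. The remaining room is $b_n+iu_n\le(2i+1)b_n$, which holds at most $2i$ old jobs. The price is at most $(k/2-i)\frac2k+\frac{2i}k=1$. □

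**Lemma 4.** *The total flow-time $F$ of any deterministic online algorithm with speed $\sigma$ satisfies $\mathbb E[F]\ge\theta N^2/4-3kN$.*

*Proof.* The *value* of the backlog is the sum, over pending jobs, of price times remaining processing time. Let $V_n$ be this value at the end of round $n$, after prices have changed and before the next round's releases. The value changes in four ways.

*Releases.* A first stage releases value $(1-\varphi)+\varphi=1$. A second stage releases value $(1-\varphi)+k$. So a round releases expected value $\frac32+\varphi(1-\varphi)=\frac32\sigma_k$.

*Processing.* By Lemma 3, the algorithm removes value at rate at most $\sigma$. A round has expected length $1+\varphi k=\frac32$.

*Repricing of slow jobs.* Their remaining work at the end of their first stage is independent of whether the round is long. Their expected new price equals their old price. So the expected change is zero.

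*Repricing of narrow and wide jobs.* At the end of stage $g$, the unfinished narrow or wide jobs of that stage lose their value, which we denote by $e_g$. We index all $2N$ possible stages and set $e_g=0$ for a stage that does not occur.

With $X=\sum_g\mathbb E[e_g]$, these four observations give
$$\mathbb E[V_n]\ge\theta n-X\qquad(1\le n\le N). \tag{2}$$

All prices and processing times are at most 1. By (1), at most $2k$ jobs fit together, so the algorithm performs at most $2k\sigma\le3k$ units of processing per unit of time.

Suppose that $X\le\theta N/4$. During the unit of time after round $n$, at least $V_n-3k$ jobs are pending. These $N$ intervals are disjoint, so (2) yields
$$\mathbb E[F]\ge\sum_{n=1}^N(\theta n-\theta N/4-3k)\ge\theta N^2/4-3kN.$$

Suppose that $X>\theta N/4$. Narrow and wide jobs have processing time at most $1/M$. At time $\tau$ after the end of stage $g$, at least $M(e_g-3k\tau)^+$ such jobs of that stage are therefore pending. They contribute at least $Me_g^2/(6k)$ to $F$. Different stages concern different jobs, so by convexity
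$$\mathbb E[F]\ge\frac M{6k}\cdot\frac{X^2}{2N}\ge\frac{M\theta^2N}{192k}\ge\frac{\theta N^2}4 .\qquad\square$$

**Theorem 1.** *Let $k\ge2$ be even, let $\sigma<\sigma_k$, and let $N=\lfloor B/(k^3(2k+1))\rfloor-1\ge1$. On $B$ processors, every randomized online algorithm with speed $\sigma$ has competitive ratio at least*
$$\frac{(\sigma_k-\sigma)N}{22k^2}-1,$$
*even for unit weights and heights below $2/(k+1)$. In particular, the ratio is $\Omega(B)$ for every fixed $\sigma<9/8$, and there is no scalable algorithm for a capacitated machine.*

*Proof.* Average Lemma 4 over the random choices of the algorithm. Some fixed outcome of the construction then has expected cost at least $\theta N^2/4-3kN$. Divide by the bound of Lemma 2. □

## 4 Algorithms on a Single Machine

**The Problem.** Heights and weights are now arbitrary. Fix $0<\eta\le\epsilon\le1/10$. The algorithm has capacity $\kappa\in\{1,1+\eta\}$. It simulates a schedule of speed $\sigma$, to be chosen later, and derives its real schedule from the simulation.

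### 4.1 Algorithm

**Classes.** A job is *tiny* if $h_j\le\epsilon$ and *big* otherwise. Consider the grid formed by $1/2$, $1$ and the numbers $\epsilon(1+\eta)^i$ in $(\epsilon,1)$, for integers $i$. If all heights are known to be at most $1/m$, add $1/m$ to the grid.

The *size* $a_j$ of a big job is its height rounded up to the grid. The size of a tiny job is its height. Thus $h_j\le a_j\le\min\{1,(1+\eta)h_j\}$. Big jobs of equal size form a class, and all tiny jobs form class 0. The number of classes is $D=O(\eta^{-1}\log\frac1\epsilon)$.

**Prices.** For a released job $j$, let $z_j(t)\in[0,1]$ be the fraction processed in the simulation. The job is *alive* if $z_j(t)<1$ and *exhausted* otherwise. Its remaining volume and its density are
$$q_j(t)=a_jp_j(1-z_j(t)),\qquad \rho_j=\frac{w_j}{a_jp_j}.$$
Its fractional weight is $\rho_jq_j(t)=w_j(1-z_j(t))$. Let $W_i(t)$ be the total fractional weight of class $i$, and let $W(t)=\sum_iW_i(t)$. The price of a released job $j$ of class $i$, alive or not, is
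$$\beta_j(t)=a_j\sum_{j'\text{ released, in class }i}\min\{\rho_j,\rho_{j'}\}\,q_{j'}(t)\ \le\ a_jW_i(t).$$

Arrivals never lower a price. The simulation removes volume at rate at most $(1+\eta)\kappa\sigma\le2\sigma$, and $a_j\rho_j=w_j/p_j$. Hence
$$\beta_j(t)\ge\beta_j(r_j)-2\sigma\frac{w_j}{p_j}(t-r_j)\qquad(t\ge r_j). \tag{3}$$
Here $\beta_j(r_j)$ includes all arrivals at time $r_j$.

**Rebates.** Let $\sigma_0\approx1.319$ be the root in $(1,2)$ of
$$(\sigma_0-1)e^{1/\sigma_0}=2-\sigma_0.$$
It satisfies $\sigma_0<1.32$. For $z\in[0,1]$ define
$$A(z)=\sigma_0-(\sigma_0-1)e^{z/\sigma_0},\qquad \mu(z)=1-A(z)/\sigma_0.$$
Both functions take values in $[0,1]$, and
$$A(0)=1,\qquad A'=-\mu,\qquad 1+A(1)/2=\sigma_0. \tag{4}$$

**Scheduling Policy.** Let $K=2/\epsilon$. At time $t$, the simulation uses a rate vector $x$ on the alive jobs, feasible for the true heights and capacity $\kappa$, that maximizes
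$$\sum_j\Big[\beta_jx_j-\mu(z_j)\,(\beta_jx_j-Kw_j)^++Kw_jx_j\Big]. \tag{5}$$
Let $U(t)$ denote the maximum. The middle term is the *rebate* of job $j$. The real schedule follows the same rates at speed $\sigma/(1-\epsilon)$, leaving the places of completed jobs empty. It completes $j$ when $z_j$ reaches $1-\epsilon$.

The simulation is well defined. While the set of alive jobs is fixed, (5) is concave in $x$ and jointly continuous in $x$ and $z$. So its maximizers form a non-empty compact convex set that depends upper semicontinuously on $z$. A bounded differential inclusion with these properties has an absolutely continuous solution from every initial point [2, Chapter 2]. We follow one such solution until the next arrival or exhaustion.

### 4.2 Prices of Feasible Sets

We fix a time and drop it from the notation. A *pattern* assigns room $v_i\ge0$ to each class, with $\sum_iv_i\le\kappa$. For a big class, $v_i$ must be an integer multiple of the size of that class. Define
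$$\gamma=\max_{\text{patterns }v}\ \sum_iv_iW_i .$$
Every set $S$ of released jobs with $a(S)\le\kappa$ defines a pattern, and so satisfies $\beta(S)\le\gamma$. Patterns that use a single class show that
$$W_0\le\gamma,\qquad W_i\le2\gamma,\qquad W\le2D\gamma. \tag{6}$$

**Lemma 5.** *It holds that $U\ge(1-\epsilon)^2\gamma$.*

*Proof.* Let $v$ be an optimal pattern. Put $v_0'=(v_0-\epsilon)^+$, and $v_i'=v_i$ for big classes.

In each class with $W_i>0$, select fractional weight $\epsilon W_i$ in order of decreasing density. Let $\omega_j\le\rho_jq_j\le w_j$ be the amount selected from job $j$. If $\omega_j>0$, then $j$ is alive, and the strictly denser jobs of its class have fractional weight at most $\epsilon W_i$. Therefore $\beta_j\ge(1-\epsilon)a_jW_i$. For these jobs set
$$x_j=\min\Big\{1,\ \frac{v_i'\,\omega_j}{\epsilon W_i\,a_j}\Big\},$$
and give rate zero to all others.

We check that $x$ is feasible. In a big class of size $a$, the rates sum to at most the integer $v_i/a$. So they are a convex combination of sets of at most $v_i/a$ jobs.

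In class 0, the rates vanish if $v_0'=0$. Otherwise they lie in the polytope $\{0\le x\le1,\ \sum_jh_jx_j\le v_0'\}$, whose vertices have at most one fractional coordinate. So they are a convex combination of sets of height at most $v_0'+\epsilon=v_0$.

Choosing one set independently for each class gives sets of total height at most $\kappa$. Thus $x$ is feasible.

The term of $j$ in (5) is at least $\min\{\beta_jx_j,Kw_j\}+Kw_jx_j$. We have $Kw_j\ge v_i'\omega_j/\epsilon$, since $v_i'\le2$. If $x_j<1$, we also have $\beta_jx_j\ge(1-\epsilon)v_i'\omega_j/\epsilon$. So, whether or not $x_j=1$, the term is at least $(1-\epsilon)v_i'\omega_j/\epsilon$. Summing over $j$ and using (6),
$$U\ge(1-\epsilon)\sum_iv_i'W_i\ge(1-\epsilon)(\gamma-\epsilon W_0)\ge(1-\epsilon)^2\gamma.\qquad\square$$

**Lemma 6.** *Let $S$ be a set of released jobs with $h(S)\le1$.*

*(a) If $\kappa=1+\eta$, then $\beta(S)\le\gamma$.*

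*(b) If $T\subseteq S$ and $h(T)\ge\epsilon$, then $\beta(S\setminus T)\le\gamma$.*

*(c) We have $\beta(S)\le\frac32\gamma$. If all heights are at most $1/m$, for an integer $m\ge2$, then $\beta(S)\le(1+\frac1m)\gamma$.*

*Proof.* Part (a) follows from $a(S)\le1+\eta$. Part (b) follows from $a(S\setminus T)\le(1+\eta)(1-\epsilon)\le1$.

For (c), if $S$ has no big job then $a(S)\le1$ and we are done. Suppose that $S$ contains a big job $j$ with $a_j\le1/m$ for some integer $m$. The pattern with $m$ places for the class of $j$ gives $\beta_j\le\gamma/m$. Part (b) with $T=\{j\}$ then gives $\beta(S)\le(1+\frac1m)\gamma$. By the choice of the grid, this proves the second claim. It also proves the first claim whenever $S$ has a big job of height at most $1/2$.

In the remaining case, $S$ has exactly one big job $j$. Its tiny jobs have total height at most $1-h_j\le1-a_j+\epsilon$. Hence
$$\beta(S)\le\gamma+\epsilon W_0\le(1+\epsilon)\gamma.\qquad\square$$

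The next lemma is where the rebates reduce the factor $3/2$ to $\sigma_0$.

**Lemma 7.** *Every set $S$ of released jobs with $h(S)\le1$ satisfies*
$$\sum_{j\in S}A(z_j)\beta_j\le\frac{\sigma_0\,U}{(1-\epsilon)^2}.$$

*Proof.* Let $T$ be the set of exhausted jobs of $S$.

Suppose that $h(T)\ge\epsilon$. By Lemma 6(b,c) and (4),
$$\begin{aligned}\sum_{j\in S}A(z_j)\beta_j&\le\beta(S\setminus T)+A(1)\beta(T)\\&=(1-A(1))\,\beta(S\setminus T)+A(1)\,\beta(S)\\&\le(1+A(1)/2)\,\gamma=\sigma_0\gamma .\end{aligned}$$
Lemma 5 finishes this case.

Suppose that $h(T)<\epsilon$. Then all jobs of $T$ are tiny, and $\beta(T)\le\epsilon W_0\le\epsilon\gamma$. The indicator vector of $S\setminus T$ is a feasible choice in (5), so
$$U\ge\sum_{j\in S\setminus T}(1-\mu(z_j))\beta_j=\frac1{\sigma_0}\sum_{j\in S\setminus T}A(z_j)\beta_j .$$
The sum over $S$ is therefore at most $\sigma_0U+\epsilon\gamma$. The claim follows from Lemma 5 and $\sigma_0(1-\epsilon)^2+\epsilon\le\sigma_0$. □

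### 4.3 Competitive Ratio

**Dual Variables.** Let
$$R_j=\sigma\int_{r_j}^\infty\mu(z_j)(\beta_jx_j-Kw_j)^+\,dt$$
be the total rebate of job $j$. Set
$$\lambda_j=\beta_j(r_j)-R_j/p_j,\qquad y_j(t)=A(z_j(t))\,\beta_j(t),\qquad \Lambda=\sigma(K+2).$$

**Lemma 8.** *The integral $\int U\,dt$ is finite, and $\sum_j\lambda_jp_j\ge\sigma\int U\,dt-K\cdot\mathrm{OPT}$.*

*Proof.* Consider
$$\Phi=\frac12\sum_i\ \sum_{j,j'\text{ in class }i}\min\{\rho_j,\rho_{j'}\}\,q_jq_{j'},$$
where the inner sum is over ordered pairs of released jobs. The arrival of $j$ increases $\Phi$ by at most $p_j\beta_j(r_j)$. Between arrivals, $d\Phi/dt=-\sigma\sum_j\beta_jx_j$. Since $\Phi$ starts at zero and is non-negative,
$$\sigma\int\sum_j\beta_jx_j\,dt\le\sum_jp_j\beta_j(r_j).$$
Moreover, $\sigma\int\sum_jw_jx_j\,dt\le\sum_jw_jp_j\le\mathrm{OPT}$. Integrating (5) gives both claims. □

**Lemma 9.** *For every job $j$ and every $t\ge r_j$, it holds that $\lambda_j\le y_j(t)+\Lambda\frac{w_j}{p_j}(t-r_j)$.*

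*Proof.* Write $\xi=\frac{w_j}{p_j}(t-r_j)$ and $A=A(z_j(t))$. By (3), the price of $j$ is at least $\beta_j(r_j)-2\sigma\xi$ throughout $[r_j,t]$. We have $\sigma x_j\,d\tau=p_j\,dz_j$, and $\int_0^{z_j(t)}\mu=1-A$ by (4). Keeping only the rebate earned up to time $t$,
$$\frac{R_j}{p_j}\ge\frac\sigma{p_j}\int_{r_j}^t\mu(z_j)(\beta_jx_j-Kw_j)\,d\tau\ge(1-A)\big(\beta_j(r_j)-2\sigma\xi\big)-\sigma K\xi .$$
Using (3) once more,
$$\lambda_j\le A\beta_j(r_j)+(1-A)\,2\sigma\xi+\sigma K\xi\le A\beta_j(t)+\sigma(K+2)\xi .\qquad\square$$

**Theorem 2.** *For every $0<\epsilon\le1/10$, there are deterministic online algorithms for total weighted flow-time on a capacitated machine with the following guarantees.*

*(a) Capacity 1, speed $\sigma_0+\epsilon$ and ratio $O(\epsilon^{-4}\log\frac1\epsilon)$.*

*(b) Capacity 1, speed $1+\frac1m+\epsilon$ and ratio $O(\epsilon^{-4}\log\frac1\epsilon)$, if all heights are at most $1/m$ for a given integer $m\ge2$.*

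*(c) Capacity $1+\delta$, speed $1+\epsilon$ and ratio $O\big(\frac{\log(1/\epsilon)}{\epsilon^3\min\{\epsilon,\delta\}}\big)$, for any given $\delta>0$.*

*Proof.* For (a) and (b), take $\kappa=1$ and $\eta=\epsilon$, and let $s=\sigma_0$ and $s=1+1/m$ respectively. For (c), take $\eta=\min\{\epsilon,\delta\}$, $\kappa=1+\eta$ and $s=1$. In each case set
$$\Gamma(t)=\frac{s\,U(t)}{(1-\epsilon)^2},\qquad \sigma=\frac s{(1-\epsilon)^2}+\epsilon .$$

Lemma 9 gives the first condition of Lemma 1. In case (a), Lemma 7 gives the second. In cases (b) and (c), the second follows from $y_j\le\beta_j$ and Lemmas 5 and 6. Combining Lemmas 1 and 8,
$$\epsilon\int U\,dt=\sigma\int U\,dt-\int\Gamma\,dt\le(K+\Lambda)\,\mathrm{OPT}=O(1/\epsilon)\,\mathrm{OPT}.$$

A job that is pending in the real schedule has fractional weight at least $\epsilon w_j$ in the simulation. By (6) and Lemma 5, the real cost is therefore at most
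$$\frac1\epsilon\int W\,dt\le\frac{2D}{\epsilon(1-\epsilon)^2}\int U\,dt=O(D/\epsilon^3)\,\mathrm{OPT}.$$
The real speed is $\sigma/(1-\epsilon)=s+O(\epsilon)$. Dividing $\epsilon$ by a constant completes the proof. □

**Corollary 1.** *The following statements hold on one machine, for deterministic and for randomized algorithms, and with arbitrary or with unit weights.*

1. *The speed threshold lies in $[9/8,\sigma_0]$.*
2. *Fix a speed $1<\sigma<9/8$. The optimal competitive ratio on $B$ processors is $\Theta(B)$. With arbitrary heights and capacity $1+\delta$, it is $\Theta(1/\delta)$ as $\delta\to0$.*
3. *If all heights are at most $1/m$, for an integer $m\ge2$, the speed threshold lies in $[1+\frac1{7m},\,1+\frac1m]$.*

*Proof.* The first statement combines Theorem 1 for $k=2$ with Theorem 2(a).

For the second, observe that capacity $1+\delta$ admits no new sets when heights are multiples of $1/B$ and $\delta<1/B$. The upper bounds follow from Theorem 2(c), with $\delta=1/(2B)$ in the case of $B$ processors. The lower bounds follow from Theorem 1 for $k=2$, with $B=\lceil1/\delta\rceil-1$ in the case of extra capacity.

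For the third, use Theorem 2(b), and Theorem 1 with $k=2m$. Then $2/(k+1)<1/m$ and $\sigma_k-1=\frac{4m-1}{24m^2}\ge\frac1{7m}$. □

## 5 Unrelated Capacitated Machines

**The Problem.** There are several machines of capacity 1. Job $j$ has processing time $p_{\ell j}$ and height $h_{\ell j}$ on machine $\ell$. Each job must be processed on a single machine, in both the online and the optimal schedule.

**Scheduling Policy.** Each machine $\ell$ runs the algorithm of Section 4 on the jobs assigned to it. We write $\Phi_\ell$ and $U_\ell$ for its quantities.

**Assignment Policy.** Jobs with equal release dates are considered one at a time. On arrival, job $j$ is assigned to a machine $\ell$ that minimizes the resulting increase of $\Phi_\ell$ plus $Kw_jp_{\ell j}$. Let $\Delta_j$ be this minimum.

**Theorem 3.** *On unrelated capacitated machines without migration, speed $3/2+\epsilon$ suffices for ratio $O(\epsilon^{-4}\log\frac1\epsilon)$ with no extra capacity. Parts (b) and (c) of Theorem 2 also hold in this setting.*

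*Proof.* Choose the parameters as in Theorem 2, with $s=3/2$ in place of $\sigma_0$. The argument of Lemma 8, with the non-negative rebates dropped, gives
$$\sum_j\Delta_j\ge\sigma\sum_\ell\int U_\ell\,dt.$$

For every released job $j$ and every machine $\ell$, define $\beta_{\ell j}(t)$ by the price formula of Section 4.1. Use the size, class and density of $j$ on $\ell$, and sum over the jobs that the algorithm has assigned to $\ell$. Inequality (3) and Lemma 6 remain valid, since their proofs do not require $j$ itself to be assigned to $\ell$.

Fix an optimal schedule, and let $\ell$ be its machine for job $j$. Assigning $j$ to $\ell$ would have increased $\Phi_\ell$ by at most $p_{\ell j}\beta_{\ell j}(r_j)+w_jp_{\ell j}/2$. Therefore
$$\lambda_j:=\frac{\Delta_j}{p_{\ell j}}-(K+1)w_j\ \le\ \beta_{\ell j}(r_j)\ \le\ \beta_{\ell j}(t)+2\sigma\frac{w_j}{p_{\ell j}}(t-r_j).$$

Apply Lemma 1 on each machine $\ell$ to the jobs that the optimal schedule places there, with $y_j=\beta_{\ell j}$, $\Gamma=sU_\ell/(1-\epsilon)^2$ and $\Lambda=2\sigma$. Its second condition holds by Lemmas 5 and 6. Summing over the machines gives
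$$\epsilon\sum_\ell\int U_\ell\,dt\le(K+1+2\sigma)\,\mathrm{OPT}.$$
The bound on the real cost follows as in Theorem 2. □

## 6 Conclusion and Further Directions

A single capacity constraint rules out scalable algorithms for flow-time. At speeds close to 1, the extra capacity used in [9] is therefore necessary, and the optimal ratio is inversely proportional to it. On $B$ processors, the optimal ratio is linear in $B$ at every fixed speed in $(1,9/8)$ and constant at speed $1.32$.

We have not determined the exact speed threshold between $9/8$ and $\sigma_0$, and we do not expect either bound to be tight. It is also open whether the thresholds for one machine and for unrelated machines coincide. Our rebate argument does not extend directly, because a job may be alive on a machine other than the one where the adversary runs it. Machines with several capacity constraints and non-clairvoyant schedulers are further natural directions.
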